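# Empirical Kemeny Medians Are Not Asymptotically Minimax for Many Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical *Kemeny median* of $N$ independent rankings of $n$ items is known to have an excess risk of optimal order in $N$. This paper studies the leading constant. We measure the expected excess Kendall risk in units of $\binom n2/\sqrt N$ and let both $n$ and $N$ tend to infinity, at arbitrary relative speeds. The worst-case risk of empirical Kemeny medians then converges to $1/\sqrt{2\pi}=0.3989\ldots$, however ties are broken, even over strictly stochastically transitive distributions. The minimax risk over all distributions lies asymptotically between $0.22$ and $0.238$. In the worst case, Kemeny's rule therefore needs more than $2.8$ times as many rankings as an optimal rule. Aggregation is also strictly harder than its pairwise comparisons taken separately, whose constant is $0.16997\ldots$ The minimax lower bound embeds a random code in Condorcet cycles. The better rule comes from a duality argument and is not claimed to be efficiently computable.

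## 1 INTRODUCTION

*Ranking aggregation* asks for one ordering that represents the preferences of a population. The classical answer of Kemeny (1959) minimizes the number of pairwise disagreements with the available rankings. It is the maximum likelihood estimator in Condorcet's noise model (Young, 1988). When no model is assumed, it is an instance of empirical risk minimization (ERM).

The model-free analysis is due to Korba et al. (2017). They bound the expected excess risk of an empirical Kemeny median by $\binom n2/\sqrt N$, and they prove a minimax lower bound of $1/(16e\sqrt N)$. Kemeny's rule is thus optimal as regards the order in $N$; see Clémençon and Irurozki (2026) for a recent account. For two items more is known. Kontorovich and Pinelis (2019) show that majority voting is asymptotically minimax including its constant, and that the same holds for ERM over all classifiers on a finite set. Local minimax rates and limitations of ERM in general linear stochastic optimization are studied by Yang and Yuan (2026). To our knowledge, it has not been determined whether any aggregation rule has a better leading constant than Kemeny's, or whether the constant for two items remains attainable for many.

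We settle both questions for large $n$. In units of $\binom n2/\sqrt N$, the limiting worst-case risks satisfy

$$
\underbrace{0.16997\ldots}_{\text{two items}}\;<\;0.22\;\le\;\text{minimax risk}\;\le\;0.238\;<\;\underbrace{1/\sqrt{2\pi}}_{\text{Kemeny's rule}} .
$$

The constant $1$ of Korba et al. (2017) can therefore be lowered to exactly $1/\sqrt{2\pi}$ for their estimator, and to $0.238$ for another one. No estimator brings it below $0.22$.

Section 2 sets out the framework. Section 3 constructs the distributions behind both lower bounds, and Section 4 states the main results. Complete proofs are given in the Appendix.

## 2 BACKGROUND

Throughout, $\mathfrak S_n$ is the set of rankings of $\{1,\dots,n\}$ and $\nu=\binom n2$. The indicator of an event is written $\mathbb I\{\cdot\}$, and $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. The notation $n,N\to\infty$ means $\min(n,N)\to\infty$.

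### 2.1 Statistical Framework

Set $x_{ij}(\sigma)=1$ if $\sigma$ puts $i$ before $j$, and $x_{ij}(\sigma)=-1$ otherwise. With $x(\sigma)=(x_{ij}(\sigma))_{i<j}$, the Kendall distance is $d_\tau(\sigma,\sigma')=(\nu-\langle x(\sigma),x(\sigma')\rangle)/2$. If $\Sigma$ has distribution $P$, the *margins* of $P$ are $m=\mathbb E\,x(\Sigma)$, and the *risk* of $\sigma$ is

$$
L_P(\sigma)=\mathbb E\,d_\tau(\Sigma,\sigma)=\tfrac12\big(\nu-\langle m,x(\sigma)\rangle\big). \tag{1}
$$

Its minimum is $L_P^*$, and its minimizers are the *medians* of $P$. The distribution is *strictly stochastically transitive* if no margin vanishes and the signs of the margins are those of a ranking.

We observe independent copies $\Sigma_1,\dots,\Sigma_N$ of $\Sigma$, with empirical margins $\widehat m$. An *empirical Kemeny median* $\widehat\sigma_N$ maximizes $\langle\widehat m,x(\sigma)\rangle$. A *rule* $\sigma_N$ is any map, possibly randomized, from samples to $\mathfrak S_n$. We define the normalized excess risk and minimax risk by

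$$
\mathcal E(\sigma_N,P)=\frac{\sqrt N}{\nu}\,\mathbb E\big[L_P(\sigma_N)-L_P^*\big],
\qquad
\mathcal R_{n,N}=\inf_{\sigma_N}\sup_P\mathcal E(\sigma_N,P),
$$

where $P$ ranges over all distributions on $\mathfrak S_n$.

### 2.2 Connection to Binary Classification

Each pair of items defines a binary decision. By Kontorovich and Pinelis (2019), applied to a one-point input space,

$$
\lim_{N\to\infty}\mathcal R_{2,N}=c_\infty:=\max_{z>0}z\,\Phi(-z)=0.16997\ldots,
$$

and majority voting attains this limit. Distributions supported on a ranking and its reverse show that $\mathcal R_{n,N}\ge\mathcal R_{2,N}$. Conversely, if intransitive outputs were allowed, majority voting on every pair would have normalized excess risk at most $c_\infty+o(1)$ for every $n$. Anything above $c_\infty$ is thus the price of having to output a ranking.

## 3 HARD DISTRIBUTIONS

We show that ranking aggregation contains penalized linear optimization over the cube $\{\pm1\}^k$, with no loss in the leading constant as $k\to\infty$.

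Let $H=\{1,\dots,k+1\}$. For $a\in\{\pm1\}^k$, let $\kappa(a)$ be the ranking of $H$ that lists the $j$ with $a_j=1$ in increasing order, then $k+1$, then the $j$ with $a_j=-1$ in decreasing order. Thus $x_{jl}(\kappa(a))=a_j$ whenever $j<l$. These rankings form the caterpillar group-separable domain of social choice.

Put $s_k=1$ and $s_{j-1}=s_j+1/s_j$. Give the items the rational weights $w_j=1/s_j$ for $j\le k$, and $w_{k+1}=1$. Then $s_j=\sum_{l>j}w_l$, so the pairs controlled by $a_j$ have total weight $w_js_j=1$. From $s_{j-1}^2=s_j^2+2+s_j^{-2}$ we get $s_j^2\ge1+2(k-j)$, and then

$$
s_0^2=2k+O(\log k). \tag{2}
$$

**Definition 1** *A penalty consists of a finite set $V\supset H$ and nonnegative weights $c_{uv}$, not all zero, on the arcs $u\to v$ between distinct elements of $V$. A ranking $\pi$ of $V$ violates $u\to v$ if it puts $v$ before $u$. Let $D(\pi)$ be the total weight of the arcs it violates. For $\theta\in\mathbb R^k$, set*

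$$
U_\theta(\pi)=\langle\theta,\alpha(\pi)\rangle-D(\pi),
\qquad
\alpha_j(\pi)=\frac1{s_j}\sum_{l\in H,\ l>j}w_l\,x_{jl}(\pi).
$$

Note that $\alpha(\pi)\in[-1,1]^k$, and that $\alpha(\pi)=a$ when $\pi|_H=\kappa(a)$.

**Proposition 2** *Fix $k$, a penalty and a rational $\zeta>0$, and put $\Omega=s_0+\zeta|V\setminus H|$. For all $N$ and all large $n$, there are distributions $P_\theta$ on $\mathfrak S_n$, $\theta\in[-1,1]^k$, and a randomized map $\sigma\mapsto\pi_\sigma$ to rankings of $V$, not depending on $\theta$, with the following properties.*

*(i) A draw from $P_\theta$ is obtained, by a randomized map not depending on $\theta$, from a vector $X\in\{\pm1\}^k$ with independent coordinates of means $\theta_j/\sqrt N$.*

*(ii) There is $\chi_{n,N}>0$, tending to $\Omega^{-2}$ as $n,N\to\infty$, such that for all $\theta$ and $\sigma$,*

$$
\frac{\sqrt N}{\nu}\big(L_{P_\theta}(\sigma)-L^*_{P_\theta}\big)\ge\chi_{n,N}\,\mathbb E\big[\max U_\theta-U_\theta(\pi_\sigma)\big].
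$$

*(iii) Generate a sample from $P_0$ using $X^{(1)},\dots,X^{(N)}$, and put $Z=N^{-1/2}\sum_iX^{(i)}$. There is a random variable $\xi\ge0$ with $\limsup_{n,N\to\infty}\mathbb E\,\xi\le\zeta|V|\Omega$ such that, for every empirical Kemeny median, every possible value $\pi$ of $\pi_{\widehat\sigma_N}$ satisfies $U_Z(\pi)\ge\max U_Z-2\xi$.*

*(iv) If the arcs of positive weight are exactly the forward pairs of some ranking of $V$, then $P_0$ is strictly stochastically transitive.*

The proof uses the voter pairs of McGarvey (1953) and the replacement of items by blocks, familiar from hardness reductions (Ailon and Alon, 2007). The penalty is carried by a fraction $O(1/\sqrt N)$ of the population. It therefore shifts the risk at the scale of the sampling error while adding negligible noise.

Penalties can single out any ranking of $H$.

**Lemma 3** *For every ranking $\rho_0$ of $H$, there is a penalty such that, for every ranking $\rho$ of $H$,*

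$$
\min\{D(\pi):\pi|_H=\rho\}=k+\mathbb I\{\rho\ne\rho_0\}.
$$

The proof uses four-cycles to make two comparisons mutually exclusive. This device goes back to Karp (1972); see Maksimenko (2017) for its use in embedding other polytopes in the linear ordering polytope.

## 4 LEADING CONSTANTS

### 4.1 Empirical Kemeny Medians

**Theorem 4** *Let $\widehat\sigma_N$ be an empirical Kemeny median, with arbitrary tie-breaking. For all $n\ge2$, $N\ge1$ and $P$,*

$$
\mathcal E(\widehat\sigma_N,P)\le\frac1{\sqrt{2\pi}}+\frac1{\sqrt N}.
$$

*Moreover,*

$$
\lim_{n,N\to\infty}\ \sup_P\ \mathcal E(\widehat\sigma_N,P)=\frac1{\sqrt{2\pi}},
$$

*whether the supremum is over all distributions or only over the strictly stochastically transitive ones.*

In the extremal example, a few clear majorities act as gates between large groups of almost tied items. Reversing these majorities lets many items move independently to fit the noise. Kemeny's rule accepts this trade and incurs a real loss almost as large as the spurious gain.

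**Remark 5** (Fast rates) *The example depends on $N$, and its smallest margins are $O(1/\sqrt N)$. It is therefore consistent with the exponential rates that Korba et al. (2017) obtain for margins bounded away from zero.*

### 4.2 A Better Aggregation Rule

**Theorem 6** *For all $n\ge2$ and $N\ge1$, there is a randomized rule $\sigma_N$, depending on the sample only through $\widehat m$, such that*

$$
\sup_P\mathcal E(\sigma_N,P)\le\min\Big\{\frac14,\ 0.238+\frac1{\sqrt N}\Big\}.
$$

*A deterministic function of the full sample achieves $0.238+O(1/\sqrt N)$, uniformly in $n$.*

The proof bounds the Bayes risk of posterior sampling under an arbitrary prior and then applies the minimax theorem. This strategy is borrowed from the bandit literature (Russo and Van Roy, 2016; Bubeck et al., 2015). Here the information-theoretic estimates are replaced by a second-moment identity. The randomized rule uses exactly the same statistics as Kemeny's.

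Since $0.238/\sqrt{0.36}<1/\sqrt{2\pi}$, Theorems 4 and 6 give the following comparison.

**Corollary 7** *There is $n_0$ such that the following holds for all $n,N\ge n_0$. Some rule using only $\lceil0.36N\rceil$ rankings has a smaller worst-case expected excess risk, over all distributions, than an empirical Kemeny median of $N$ rankings has over strictly stochastically transitive distributions.*

### 4.3 The Minimax Lower Bound

The next result shows that less than eight percent can still be gained over Theorem 6, and that $c_\infty$ is out of reach.

**Theorem 8** *The minimax risk over all distributions and all randomized rules satisfies*

$$
\liminf_{n,N\to\infty}\mathcal R_{n,N}\ge0.22 .
$$

A product prior on the cube would allow the coordinates to be decided separately and would give only $c_\infty$. We use Lemma 3 to confine the good rankings to a random code. Its rate is just above the information that the sample carries about one coordinate. The code is then too large to be decoded, but too small to contain a word close to the coordinatewise majority.

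## 5 CONCLUSION

For many items, Kemeny aggregation has the optimal rate but not the optimal constant, and even the optimal constant exceeds that of a single comparison. We have not determined the minimax constant within $[0.22,0.238]$, or shown that the limit exists. Theorem 8 uses cyclic majorities, so under stochastic transitivity the remaining interval is $[c_\infty,0.238]$. The lower bounds are asymptotic, and we give no explicit $n_0$. Finally, it would be useful to have a simple explicit rule with the guarantee of Theorem 6.

## APPENDIX - PROOFS

We first record a normal approximation. Fix a pair $e$ and put $W=\sqrt N(\widehat m_e-m_e)$. For every convex $1$-Lipschitz function $f$,

$$
\mathbb Ef(W)\le\mathbb Ef(G)+2/\sqrt N. \tag{3}
$$

Indeed, consider i.i.d. centered variables $Y_i$ of variance $s^2>0$. The Wasserstein-1 distance between $\sum_{i\le N}Y_i/(s\sqrt N)$ and $G$ is at most $\mathbb E|Y_1|^3/(s^3\sqrt N)$ (Goldstein, 2010). Here $|Y_i|\le2$ and $s\le1$, so $W$ is within $2/\sqrt N$ of $sG$. This is trivially true if $s=0$ as well. Finally, $\mathbb Ef(sG)\le\mathbb Ef(G)$ by Jensen's inequality.

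### Proof of Proposition 2

*A distribution on rankings of $V$.* Put $w_u=\zeta$ for $u\notin H$, so that $\sum_{u\in V}w_u=\Omega$. Define $B$ and $\eta\in(0,1)$ by

$$
B=\sum_{u\ne v}\frac{c_{uv}}{w_uw_v},\qquad\frac{\eta}{1-\eta}=\frac B{2\sqrt N}.
$$

Draw $X$ as in (i), and use independent randomness to form a ranking $\Pi$.

- With probability $1-\eta$, rank $H$ by $\kappa(X)$. With equal probabilities, either append $V\setminus H$ in a fixed order or prepend it in the reverse order.
- With probability $\eta$, choose an arc $u\to v$ with probability $c_{uv}/(Bw_uw_v)$. With equal probabilities, list either $u,v$ followed by the other items in a fixed order, or the other items in the reverse order followed by $u,v$.

In the first case, a pair $j<l$ of $H$ has margin $\theta_j/\sqrt N$ and all other pairs have margin zero. In the second case, given the arc, $(u,v)$ has margin one and all other pairs have margin zero. Writing $m_{uv}$ for the margins of $\Pi$, we obtain

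$$
\sqrt N\sum_{\{u,v\}}w_uw_v\,m_{uv}x_{uv}(\pi)
=(1-\eta)\langle\theta,\alpha(\pi)\rangle+\frac{\eta\sqrt N}B\Big(\sum_{u\neq v} c_{uv}-2D(\pi)\Big)
=(1-\eta)U_\theta(\pi)+\text{const}. \tag{4}
$$

Let $\ell(\pi)$ be the expected sum of $w_uw_v$ over the pairs on which $\pi$ and $\Pi$ disagree. By (4),

$$
\ell(\pi)=\text{const}-\frac{1-\eta}{2\sqrt N}\,U_\theta(\pi).
$$

*Passing to $n$ items.* Let $t$ be the largest multiple of a fixed common denominator of the weights such that $t\Omega\le n$. Replace each $u$ by a block of $tw_u$ items in a fixed internal order, and put the leftover items last in a fixed order. Let $P_\theta$ be the law of this expansion of $\Pi$. Property (i) is clear. So is (iv), because for $\theta=0$ the margin $m_{uv}$ has the sign of $c_{uv}-c_{vu}$.

Given $\sigma$, choose one uniform representative from each block, and let $\pi_\sigma$ be the order in which $\sigma$ ranks them. The pairs joining different blocks contribute exactly $t^2\,\mathbb E\ell(\pi_\sigma)$ to $L_{P_\theta}(\sigma)$. The other pairs contribute a nonnegative amount, which is zero if $\sigma$ is itself an expansion. Hence

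$$
L_{P_\theta}(\sigma)\ge t^2\,\mathbb E\ell(\pi_\sigma),\qquad L^*_{P_\theta}=t^2\min\ell. \tag{5}
$$

This gives (ii) with $\chi_{n,N}=(1-\eta)t^2/(2\nu)$, since $\eta\to0$ and $t/n\to1/\Omega$.

*The empirical problem.* The relations (5) also hold for the empirical distribution. Every possible value of $\pi_{\widehat\sigma_N}$ therefore maximizes the left side of (4) with $\widehat m$ in place of $m$. For $\theta=0$, this objective differs from $U_Z$ plus a constant by at most

$$
\xi=\eta\sum_{u\ne v}c_{uv}
+\sum_{j<l\text{ in }H}w_jw_l\big|\sqrt N(\widehat m_{jl}-m_{jl})-Z_j\big|
+\sum_{\{u,v\}\not\subset H}w_uw_v\sqrt N\,|\widehat m_{uv}-m_{uv}|.
$$

The variable $x_{jl}(\Pi)-X_j$ has mean $m_{jl}$ and second moment at most $4\eta$. As $\sum_{j<l}w_jw_l=k$, the second term has expectation at most $2k\sqrt\eta$. The third has expectation at most $\zeta|V|\Omega$. This proves (iii). ∎

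### Proof of Lemma 3

Write $\rho_0=(h_0,h_1,\dots,h_k)$ and add items $u_i,v_i$ for $0\le i\le k$. Give weight one to the arcs $u_i\to v_i$ for $0\le i\le k$, and to $h_{i-1}\to h_i$ for $1\le i\le k$. Give weight $k+1$ to the *heavy* arcs

$$
h_i\to u_i,\qquad v_i\to h_{i-1},\qquad v_0\to u_i,\qquad v_i\to u_0\qquad(1\le i\le k).
$$

For the lower bound, we may assume that $\pi$ violates no heavy arc. For each $i\ge1$, the cycle $h_{i-1}\to h_i\to u_i\to v_i\to h_{i-1}$ forces a violation, and these $k$ violations are distinct. If $u_0\to v_0$ is also violated, then $D(\pi)\ge k+1$. Otherwise, the cycles $u_i\to v_i\to u_0\to v_0\to u_i$ force all $k$ arcs $u_i\to v_i$, $i\ge1$, to be violated. If $\rho\ne\rho_0$, some arc $h_{i-1}\to h_i$ is then violated in addition.

For $\rho=\rho_0$, the ranking $(v_1,\dots,v_k,\rho_0,u_0,v_0,u_1,\dots,u_k)$ has penalty $k$. For any $\rho$, put $v_0$ first and $u_0$ last. If $h_i$ precedes $h_{i-1}$, insert $u_i,v_i$ between them in this order. Otherwise, put $v_i$ before all of $H$ and $u_i$ after all of $H$. The resulting penalty is $k+1$. ∎

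### Proof of Theorem 4

*Upper bound.* Let $\sigma^*$ be a median of $P$. By (1) and the definition of $\widehat\sigma_N$,

$$
L_P(\widehat\sigma_N)-L_P^*\le\tfrac12\langle\widehat m-m,\ x(\widehat\sigma_N)-x(\sigma^*)\rangle.
$$

The term containing $\sigma^*$ has mean zero, so the expectation is at most $\frac12\mathbb E\|\widehat m-m\|_1$. Apply (3) with $f(z)=|z|$, using $\mathbb E|G|=\gamma:=\sqrt{2/\pi}$.

*The example.* Fix $\varepsilon\in(0,\gamma/2)$ and an integer $q\ge1$. Set $r=q^2$ and $k=qr$. For $1\le i\le q$, define

$$
I_i=\{(i-1)r+1,\dots,ir\},\qquad
\lambda_i=\frac{s_{ir}}{s_{(i-1)r}},\qquad
c_i=(\gamma-2\varepsilon)r\lambda_i,
$$

and put $\Delta=\sum_ic_i$. We have $\lambda_i\ge1/s_0$ and $\prod_i\lambda_i=1/s_0$. The inequality of arithmetic and geometric means gives

$$
\Delta\ge(\gamma-2\varepsilon)\,k\,s_0^{-1/q}. \tag{6}
$$

For each $i$, add two items $u_i,v_i$ and the following arcs:

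- $u_i\to v_i$, with weight $c_i$;
- $j\to u_i$ and $v_i\to l$, for all $j\le ir<l$ in $H$, each with weight $\Delta$.

All these arcs agree with the ranking $\pi_0$ that lists $H$ in increasing order and inserts $u_i,v_i$ just after $ir$. Spread an additional total weight $\delta=\varepsilon r/(2s_0)$ evenly over all forward pairs of $\pi_0$. By Proposition 2(iv), $P_0$ is strictly stochastically transitive. Also, $U_0=-D$ has maximum zero.

*Behavior of the empirical median.* Put $\Gamma_i=\sum_{j\in I_i}(|Z_j|-Z_j)$. Let $\mathcal A$ be the event that $2\xi<\delta$ and $\Gamma_i>(\gamma-\varepsilon)r$ for all $i$. We claim that $D(\pi_{\widehat\sigma_N})\ge\Delta$ on $\mathcal A$.

Take $\operatorname{sgn}0=1$. The ranking $\pi_1=(v_1,\dots,v_q,\kappa(\operatorname{sgn}Z),u_1,\dots,u_q)$ satisfies

$$
U_Z(\pi_1)\ge\sum_jZ_j+\sum_i(\Gamma_i-c_i)-\delta.
$$

Now let $D(\pi)<\Delta$. Then $\pi$ violates no arc of the second kind, and the set $K$ of indices $i$ for which $u_i$ precedes $v_i$ is nonempty. For $i\in K$, every $j\le ir$ precedes every $l>ir$ in $H$. For $j\in I_i$, this gives

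$$
\alpha_j(\pi)\ge2s_{ir}/s_j-1\ge2\lambda_i-1,
$$

and hence $Z_j(\alpha_j(\pi)-1)\le(1-\lambda_i)(|Z_j|-Z_j)$. For every $j$ we also have $Z_j(\alpha_j(\pi)-1)\le|Z_j|-Z_j$. Therefore

$$
U_Z(\pi)\le\sum_jZ_j+\sum_{i\notin K}(\Gamma_i-c_i)+\sum_{i\in K}(1-\lambda_i)\Gamma_i.
$$

On $\mathcal A$, it follows that

$$
U_Z(\pi_1)-U_Z(\pi)\ge\sum_{i\in K}(\lambda_i\Gamma_i-c_i)-\delta\ge\frac{\varepsilon r}{s_0}-\delta=\delta>2\xi.
$$

Proposition 2(iii) now proves the claim. By Proposition 2(ii),

$$
\mathcal E(\widehat\sigma_N,P_0)\ge\chi_{n,N}\,\Delta\,\mathbb P(\mathcal A).
$$

*Limits.* As $N\to\infty$, the vector $Z$ converges in law to a standard normal vector. The variable $|G|-G$ has mean $\gamma$ and variance at most $2$. The inequalities of Chebyshev and Markov give

$$
\liminf_{n,N\to\infty}\mathbb P(\mathcal A)\ge1-\frac{2}{\varepsilon^2q}-\frac{2\zeta|V|\Omega}{\delta}.
$$

Let $\zeta\to0$. With the supremum taken over strictly stochastically transitive $P$, we obtain

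$$
\liminf_{n,N\to\infty}\sup_P\mathcal E(\widehat\sigma_N,P)\ge\frac{\Delta}{s_0^2}\Big(1-\frac2{\varepsilon^2q}\Big).
$$

By (2), (6) and $k=q^3$, the lower limit of the right side as $q\to\infty$ is at least $(\gamma-2\varepsilon)/2$. Letting $\varepsilon\to0$ gives $\gamma/2=1/\sqrt{2\pi}$. ∎

### Proof of Theorem 6

*Reduction to a prior.* The randomized rules based on $\widehat m$ form a compact convex set of finite dimension. The Bayes risk is affine in the rule and in the prior. By the minimax theorem (Sion, 1958), it suffices to find, for every finitely supported prior on $P$, such a rule whose Bayes risk obeys the bound.

Choose a median $\sigma^*(P)$ for each $P$. Draw the output from the posterior law of $\sigma^*(P)$ given $\widehat m$. For a pair $e$, put

$$
T=x_e(\sigma^*(P)),\qquad\psi=\mathbb E[T\mid\widehat m],\qquad W=\sqrt N(\widehat m_e-m_e).
$$

By (1), the normalized Bayes risk is the average over pairs of $\frac{\sqrt N}2\mathbb E[m_e(T-\psi)]$. Conditioning on $\widehat m$ gives $\mathbb E[\widehat m_e(T-\psi)]=0$, and conditioning on $P$ gives $\mathbb E[WT]=0$. Thus

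$$
\frac{\sqrt N}2\,\mathbb E[m_e(T-\psi)]=\frac12\,\mathbb E[W\psi]. \tag{7}
$$

*The bound $1/4$.* Since $\mathbb E[\psi T]=\mathbb E[\psi^2]$, we have $\mathbb E[(\psi-T/2)^2]=1/4$. As $\mathbb E[W^2]\le1$, the Cauchy–Schwarz inequality yields

$$
\mathbb E[W\psi]=\mathbb E[W(\psi-T/2)]\le\tfrac12.
$$

*The bound $0.238+1/\sqrt N$.* For $c>0$, the function

$$
F(z)=\max_{|y|\le1}(zy-cy^2)=\frac{z^2-(|z|-2c)_+^2}{4c}
$$

is even, convex and $1$-Lipschitz. Using $\mathbb E[\psi T]=\mathbb E[\psi^2]$ again, and then (3) conditionally on $P$,

$$
\mathbb E[W\psi]=\mathbb E[(W+cT)\psi-c\psi^2]\le\mathbb EF(W+cT)\le\mathbb EF(G+c)+\frac2{\sqrt N}.
$$

With $A(z)=\mathbb E(G-z)_+^2=(1+z^2)\Phi(-z)-z\varphi(z)$, we have

$$
\mathbb EF(G+c)=\frac{1+c^2-A(c)-A(3c)}{4c}.
$$

Take $c=5/6$. Then $A(5/6)>0.1078$ and $A(5/2)>0.0011$, so this expectation is below $0.476$. The bound follows from (7).

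*Removing the randomization.* We may assume that $N$ is large. Reserve $\lceil\sqrt N\rceil$ pairs of observations, and apply the randomized rule to the remaining $N'=N-2\lceil\sqrt N\rceil$.

Put $b=\lceil2\log_2N\rceil$. For each input, the average sign vector of $2^b$ independent outputs has expected $\ell_1$ distance at most $\nu/N$ from its mean. Fix a list of $2^b$ outputs achieving this bound. Choosing uniformly from the list changes the risk by at most $\nu/(2N)$ under every $P$.

Each reserved pair of distinct rankings gives an independent fair bit by lexicographic comparison (von Neumann, 1951). If at least $b$ bits are obtained, use the first $b$ to choose from the list. Otherwise, output an empirical Kemeny median of the $N'$ observations.

If every atom of $P$ has mass at most $3/4$, each pair gives a bit with probability at least $1/4$. The fallback then has probability $O(1/N)$ by Hoeffding's inequality. If some atom has mass above $3/4$, it is the median, and it is the unique empirical median with probability at least $1-e^{-N'/8}$. In both cases the fallback costs $O(\nu/N)$. Since $1/\sqrt{N'}=1/\sqrt N+O(1/N)$, the proof is complete. ∎

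### Proof of Theorem 8

Throughout this proof, $\mu=0.723$.

*Step 1: embedding a code.* Fix $T^1,\dots,T^M\in\{\pm1\}^k$, with repetitions allowed, and let $S$ be the set of these words. Add up the penalties of Lemma 3 for all $\rho_0\in\kappa(S)$, using disjoint sets of new items, and multiply by $2\mu k$. Extensions of one ranking of $H$ to disjoint sets of new items can be merged. So, for a constant $D_0$,

$$
\min\{D(\pi):\pi|_H=\rho\}=D_0+2\mu k\,\mathbb I\{\rho\notin\kappa(S)\}.
$$

Put $a(\pi)=a$ if $\pi|_H=\kappa(a)$ with $a\in S$, and $a(\pi)=T^1$ otherwise. For $\theta=\mu T^i$,

$$
\max U_\theta\ge\mu k-D_0,\qquad U_\theta(\pi)\le\mu\langle T^i,a(\pi)\rangle-D_0.
$$

When $\pi|_H\notin\kappa(S)$, the second inequality holds because $U_\theta(\pi)\le-\mu k-D_0$.

Choose $i$ uniformly. By Proposition 2(i) and (ii), every rule has normalized Bayes risk at least

$$
\chi_{n,N}\,\mu\,\big(k-\mathbb E\langle T^i,\widehat a\rangle\big) \tag{8}
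$$

for some $S$-valued randomized function $\widehat a$ of $X^{(1)},\dots,X^{(N)}$.

*Step 2: the Bayes decision.* Let $Q$ be the law of these vectors when $\theta=\mu T$ and $T$ is uniform on the whole cube. Under $Q$, the posterior means of the $T_j$ are the i.i.d. variables

$$
y_j^{(N)}=\tanh\Big(\operatorname{artanh}(\mu/\sqrt N)\sum_{p\le N}X_j^{(p)}\Big).
$$

The law of the vectors under $\theta=\mu a$ has density $\Lambda(a,y^{(N)})$ with respect to $Q$, where $\Lambda(a,y)=\prod_j(1+a_jy_j)$. Consequently, $\mathbb E\langle T^i,\widehat a\rangle\le\mathbb E_Q\Psi(y^{(N)})$, where

$$
\Psi(y)=\max_{a\in S}\langle v(y),a\rangle,\qquad v(y)=\frac1M\sum_{i\le M}\Lambda(T^i,y)\,T^i.
$$

The function $\Psi$ is continuous on $[-1,1]^k$. By the central limit theorem, $y^{(N)}$ converges in law to a vector $y$ with i.i.d. coordinates distributed as $\tanh(\mu Y)$. Here $Y=\mu T_1+G$, with $G$ independent of the uniform sign $T_1$. Letting $n,N\to\infty$ in (8), and then $\zeta\to0$, gives

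$$
\liminf_{n,N\to\infty}\mathcal R_{n,N}\ge\frac{\mu\,\big(k-\mathbb E\Psi(y)\big)}{s_0^2} \tag{9}
$$

for every $k$ and every code.

*Step 3: choosing the rate.* Define

$$
J(z)=\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{p\ge1}\frac{z^{2p}}{2p(2p-1)}.
$$

The number $I=\mathbb EJ(y_1)$ is the mutual information between $T_1$ and $Y$. It is therefore at most the Gaussian channel capacity $\frac12\log(1+\mu^2)$. Put $z_0=5/8$ and $R=J(z_0)$. Then $I<R$, because

$$
1+\mu^2=1.522729<1.5236<(13/8)^{13/8}(3/8)^{3/8}=e^{2R}.
$$

Take $M=\lceil e^{kR}\rceil$ independent uniform codewords, independent of $y$. We bound separately the expectations of the two terms in

$$
\Psi(y)\le\|v(y)-y\|_1+\max_{i\le M}\langle y,T^i\rangle. \tag{10}
$$

*Step 4: the code does not help estimation.* This is the truncation argument of soft covering and importance sampling (Wyner, 1975; Chatterjee and Diaconis, 2018). Given $y$, the variables $\Lambda(T^i,y)T^i_j$ are i.i.d. with mean $y_j$, and $\Lambda=\Lambda(T^1,y)$ has mean one. Fix $R'\in(I,R)$ and split each variable according to whether its likelihood ratio exceeds $e^{kR'}$. The truncated part has second moment at most $e^{kR'}$. Hence

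$$
\mathbb E|v_j(y)-y_j|\le\sqrt{e^{kR'}/M}+2\,\mathbb E\big[\Lambda\,\mathbb I\{\Lambda>e^{kR'}\}\big].
$$

Under the law of $(T^1,y)$ tilted by $\Lambda$, the variables $\log(1+T_j^1y_j)$ are i.i.d. They are integrable, since $z|\log z|$ is bounded on $[0,2]$, and their mean is $I$. The last expectation is the tilted probability that their sum exceeds $kR'$. It tends to zero by the law of large numbers. Thus $\mathbb E\|v(y)-y\|_1=o(k)$.

*Step 5: the code restricts the decision.* For $\beta>0$, the exponential moment bound, applied conditionally on $y$, gives

$$
\mathbb E\max_{i\le M}\langle y,T^i\rangle\le\frac{\log M+k\,\mathbb E\log\cosh(\beta y_1)}\beta.
$$

The function $z\mapsto J(\sqrt z)$ is increasing and convex, so $I<J(z_0)$ implies $\mathbb Ey_1^2\le z_0^2$. The function $z\mapsto\log\cosh(\beta\sqrt z)$ is increasing and concave, so

$$
\mathbb E\log\cosh(\beta y_1)\le\log\cosh(\beta z_0).
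$$

Choose $\beta=\operatorname{artanh}(z_0)/z_0$. Then $J(z_0)+\log\cosh(\beta z_0)=\beta z_0^2$, and the expected maximum is at most $kz_0^2+o(k)$.

By (10), for each $k$ some code satisfies $\mathbb E\Psi(y)\le kz_0^2+o(k)$. Substituting in (9), using (2) and letting $k\to\infty$, we obtain

$$
\liminf_{n,N\to\infty}\mathcal R_{n,N}\ge\frac\mu2(1-z_0^2)=\frac{0.723\cdot39}{128}>0.22. \qquad ∎
$$
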